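# Population Search as Maximum-Entropy Reinforcement Learning: A Bellman Equation and Global Convergence for Ancestral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Population methods for Reinforcement Learning (RL) let many agents face one realization of an environment and reproduce the successful ones. Ancestral Reinforcement Learning (ARL) adds imitation of the parent, and has been linked to entropy-regularized RL by analogy. For a stochastic Markov Decision Process (MDP), however, neither the maximizer of its objective nor the policy that it learns was known. In this work, we determine both, up to explicit errors, for mixing MDPs with diffuse transitions, horizon $T$, and population size $e^{\kappa T}$ for any $\kappa>0$. The optimal fitness over all history-dependent policies is given by a soft, risk-sensitive Bellman equation, although the objective contains no entropy bonus. When its temperature is positive, it is fixed by a balance law: the entropy of the policy equals the Kullback–Leibler (KL) divergence between the dynamics seen by the survivors and the true dynamics. In this case we also prove that finite-population ARL, with a floor on action probabilities, approaches the resulting softmax policy from every initial population. The optimization error after $n$ generations is $O(1/n)$, uniformly in the number of states.

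## 1 Introduction

Populations of agents are used in RL both to estimate gradients and to maintain diversity. Nakashima and Kobayashi (2024) combined these uses in ARL. Agents reproduce in proportion to $e^{\beta R}$, where $R$ is the return, and each child moves its policy toward the actions of its parent. For an infinite population, they showed that this update estimates the gradient of a *population fitness*. They also derived a recursion for the fitness that contains a KL term, interpreted it as implicit regularization, and proposed using it to design methods such as Q-learning.

A natural question is whether population search really produces an entropy-regularized policy. In a deterministic MDP it does not, since always following a best path maximizes the fitness. The question therefore concerns their *lifted MDP*, in which transitions are random and shared by all agents. There the fitness is the expected logarithm of a sum over exponentially many correlated paths. The known recursion conditions on all future transitions, and it does not identify an optimal policy.

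In this paper, we solve this control problem for long horizons and diffuse transitions.

1. The optimal fitness is given by a time-independent soft Bellman equation, whose temperature equates entropy with survivorship bias (Theorem 3).
2. One round of selection performs a regularized policy improvement, in a trust region set by the population size (Theorem 4).
3. A finite, heterogeneous population running ARL converges globally to the soft-optimal policy, up to an explicit error (Theorem 5).

The mechanism is that agents taking the same actions receive the same transitions. A population can search for favorable transitions only by randomizing its actions, and each nat of entropy buys at most one nat of luck.

### Related Works

Randomization is known to increase growth in a shared environment (Kelly 1956; Rivoire and Leibler 2011). Learning such strategies from ancestors was studied by Xue and Leibler (2016) and Nakashima and Kobayashi (2022). Maddison et al. (2017) considered our finite-population objective with independent rollouts and noted that it has no temporal Bellman equation.

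Soft Bellman equations have been derived from Gumbel reward shocks (Rust 1987), from uncertain rewards (Eysenbach and Levine 2019), and as optimistic bounds with an optimized temperature (O'Donoghue 2021). Equations with two prescribed temperatures appear in Grau-Moya et al. (2016). Here the temperatures are determined by the population, and the equation gives matching upper and lower bounds.

For a fixed policy and an infinite population, the fitness is the free energy of a directed polymer. That case of Theorem 4 is a Markov analogue of the formulas of Derrida and Spohn (1988) and Cook and Derrida (1990). We borrow fractional moments and second moments in a corridor from the theory of cascades and branching random walks (Kahane and Peyrière 1976; Gantert, Hu, and Shi 2011). The role of the population size parallels the sample-size threshold for importance sampling (Chatterjee and Diaconis 2018). The convergence proof draws on the monotonicity of expectation-maximization (Dayan and Hinton 1997) and on gradient domination (Agarwal et al. 2021). Our contributions are the optimization over policies and the analysis of the evolving population.

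## 2 Preliminary

### Lifted MDP and Population Fitness

Consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, kernel $P(y\mid x,a)$, reward $r(x,a)\in[0,1]$, and initial state $x_0$. A path $\omega=(x_0,a_0,\dots,x_T)$ has undiscounted return $R(\omega)=\sum_{t<T}r(x_t,a_t)$. Policies may depend on the history unless called stationary. We write $\pi[\omega]$ for the product of the action probabilities along $\omega$. A mixture of policies is again a policy.

In the lifted MDP, the successors $\mathcal T_t(x,a)\sim P(\cdot\mid x,a)$ are drawn independently for all $(t,x,a)$ and are shared by all agents. Each action sequence then determines a path. Let $\Omega_t(x)$ be the set of the $|\mathcal A|^t$ resulting paths of length $t$ from $x$, and let $\Omega=\Omega_T(x_0)$.

Let $N$ agents follow $\pi$, independently given $\mathcal T$, and obtain returns $R_i$. For $\beta>0$, define
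$$
Z=\frac1N\sum_{i=1}^Ne^{\beta R_i},\qquad \lambda_N(\pi)=\frac1\beta\,\mathbb E\log Z,\qquad \kappa=\frac{\log N}{T}.
$$
As $N\to\infty$, $\lambda_N$ tends to the averaged population fitness $\bar\lambda$ of Nakashima and Kobayashi (2024). The *backward probability* $\mathrm P_{\mathrm B}^\pi$ is the unconditional law of the path of an agent selected with probability proportional to $e^{\beta R_i}$.

### Ancestral Reinforcement Learning

Let $\Pi_\eta$ be the set of stationary policies whose probabilities are all at least $\eta>0$, and let $\alpha\in(0,1]$. One generation of ARL acts on $N$ policies in $\Pi_\eta$ as follows.

1. Draw a fresh $\mathcal T$ and run every agent for one episode.
2. Each of $N$ children independently chooses a parent with probability proportional to $e^{\beta R_i}$.
3. If the parent has policy $\pi$ and path $\omega$, the child receives
$$
\pi'=(1-\alpha)\pi+\alpha\hat\pi,\qquad \hat\pi\in\arg\max_{u\in\Pi_\eta}u[\omega],\tag{1}
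$$
where $\hat\pi=\pi$ at unvisited states.

For $\eta=0$, $\hat\pi$ is the empirical policy of the parent, and (1) is the original tabular rule. The floor $\eta$ is a standard safeguard against fixation.

### Assumptions and Constants

Let $\bar P$ be the state kernel of the uniform policy. We assume that, for some integer $t_{\rm mix}$,
$$
\bar P^{t_{\rm mix}}(y\mid x)\le2\bar P^{t_{\rm mix}}(y\mid x')\quad\text{for all }x,x',y.
$$
Such an integer exists whenever $\bar P$ is irreducible and aperiodic. Errors are measured by
$$
\varepsilon=T^{-1/3}+\frac1{\log(1/\delta)},\qquad \delta=\max_{x,a,y}P(y\mid x,a).
$$
Positive constants $c,C$ may change from line to line. They depend only on $|\mathcal A|$, $t_{\rm mix}$, $\beta$, and positive lower bounds on $\kappa$ and, where these occur, on $\alpha,\eta,\tau_0,\tau^*$. In particular, they do not depend on $|\mathcal X|$, $T$, or $\delta$.

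### Chains and the Soft Bellman Equation

A *chain* $\nu=(q,\tilde P)$ consists of a stationary policy $q>0$ and a kernel $\tilde P$ with the same support as $P$. Chains will describe the survivors. Let $\mathrm P_\nu$ be the law of the path, $\mu$ the stationary law of $(x,a,y)$, and $\ell=\log(\tilde P/P)$. For a stationary policy $u$, put
$$
\bar r=\mu(r),\qquad H=\mu(-\log q),\qquad K=\mu(\ell),\qquad D_u=\mu(\log(q/u)).
$$
Thus $H$ is the entropy of the actions, and $K$ is the KL divergence of the transitions from the true ones. We call $K$ the *luck*. Primes and stars carry over from a chain to these quantities. A chain is *regular* if $|\log q|\le C$ and $|\ell|\le C$.

**Lemma 1.** The stationary state marginals of two regular chains agree within a factor $C$. For a regular chain and any $f(x,a,y)$, there is $U$ with $\|U\|_\infty\le C\|f\|_\infty$ such that
$$
M_t=\sum_{i<t}f(x_i,a_i,x_{i+1})-t\mu(f)+U(x_t)-U(x_0)
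$$
is a martingale from every initial state. Consequently,
$$
\mathrm P_\nu\Big(\Big|\sum_{i<t}f-t\mu(f)\Big|>z\Big)\le C\exp\Big(-\frac{cz^2}{t\|f\|_\infty^2}\Big).\tag{2}
$$

For temperatures $\tau,\sigma>0$, the soft Bellman equation for $g=g(\tau,\sigma)$ and $V$ is
$$
\begin{aligned}
g+V(x)&=\tau\log\sum_ae^{Q(x,a)/\tau},\\
Q(x,a)&=r(x,a)+\sigma\log\sum_yP(y\mid x,a)e^{V(y)/\sigma}.
\end{aligned}\tag{3}
$$
Its *greedy chain* is $q\propto e^{Q/\tau}$, $\tilde P\propto Pe^{V/\sigma}$.

**Lemma 2.** Let $\tau,\sigma\in[c,C]$, and allow any reward bounded by $C$. Equation (3) has a unique solution with $V(x_0)=0$. It depends continuously on $(r,\tau,\sigma)$ and satisfies $\|V\|_\infty\le C$. The greedy chain is regular, and
$$
r(x,a)+V(y)-V(x)-g=\tau\log q(a\mid x)+\sigma\ell(x,a,y).\tag{4}
$$
Every chain $\nu'$ satisfies $\bar r'+\tau H'-\sigma K'\le g-\tau D'_q$, with equality for the greedy chain.

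See Appendix for the proofs of both lemmas.

## 3 Population Search as Maximum-Entropy RL

From now on, $\sigma=\tau+\zeta+1/\beta$ with $\zeta\ge0$. Define
$$
G^*=\inf_{\tau>0,\ \zeta\ge0}\big\{g(\tau,\sigma)+\kappa\zeta\big\}.\tag{5}
$$

**Theorem 3 (optimal policy).**

(a) We have
$$
G^*=\sup_\nu\big\{\bar r-K/\beta:\ K\le H,\ K\le\kappa\big\}.
$$
For every $\tau_0\in(0,1]$,
$$
\Big|\frac1T\sup_\pi\lambda_N(\pi)-G^*\Big|\le\tau_0\log|\mathcal A|+C\varepsilon.
$$
In particular, the left side tends to zero as $\varepsilon\to0$.

(b) Suppose that (5) is attained at $(\tau^*,\zeta^*)$ with $\tau^*>0$, and let $\nu^*=(\pi^*,P^*)$ be the greedy chain there. Then
$$
H^*=K^*\le\kappa,\qquad \lambda_N(\pi^*)\ge TG^*-CT\varepsilon.
$$
Every history-dependent policy $\pi$ satisfies
$$
\lambda_N(\pi)\le TG^*+C-\tau^*\,\mathrm{KL}(\mathrm P_{\mathrm B}^\pi\,\|\,\mathrm P_{\nu^*}).
$$

Thus the softmax policy $\pi^*$ is nearly optimal, and the survivors of any nearly optimal policy behave like $\nu^*$. Finding $\pi^*$ requires no population. It suffices to solve (3) inside the two-dimensional convex problem (5).

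The constraint $K\le H$ has a simple interpretation. The population tries about $e^{TH}$ distinct action sequences. Each meets transitions that look like $\tilde P$ with probability about $e^{-TK}$. If $K>H$, none does, however many agents there are.

**Theorem 4 (one round of selection).** For $u\in\Pi_\eta$, let
$$
G^u=\max_\nu\big\{\bar r-(K+D_u)/\beta:\ K\le H,\ K+D_u\le\kappa\big\}.
$$
The maximum is attained by a regular chain $\nu_u$ such that
$$
|\lambda_N(u)-TG^u|\le CT\varepsilon,\qquad \mathrm{KL}(\mathrm P_{\mathrm B}^u\,\|\,\mathrm P_{\nu_u})\le CT\varepsilon.
$$

The penalty $D_u/\beta$ is the KL term of Nakashima and Kobayashi (2024). The population size adds a trust region, and the shared environment adds the entropy constraint.

**Theorem 5 (global convergence).** In the setting of Theorem 3(b), let $0<\eta\le\min_{x,a}\pi^*(a\mid x)$. Run ARL from any $N$ policies in $\Pi_\eta$. Let $Z_n$ be the mean fitness in generation $n$, and let $\pi_n$ be the policy of a uniformly chosen agent in that generation. For every $n\ge1$,
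$$
\Big|\frac{\mathbb E\log Z_n}{\beta T}-G^*\Big|+\mathbb E\sum_x\mu^*(x)\|\pi_n(\cdot\mid x)-\pi^*(\cdot\mid x)\|_1^2\le C\Big(\frac1n+\sqrt{\varepsilon'}\Big),
$$
where $\varepsilon'=\varepsilon+|\mathcal X||\mathcal A|\log(2T)/T$.

For fully supported transitions, the temperature can vanish only in degenerate cases.

**Proposition 6.** Suppose that $P>0$ everywhere and that $\max_ar(x,a)$ is not constant in $x$. Then (5) is attained at some $\tau^*>0$, unless for some $\sigma\ge1/\beta$ the equation $g+V(x)=\max_aQ(x,a)$ has a solution with tied maximizing actions.

See Appendix for the proof.

## 4 Theoretical Basis

We prove the theorems in four steps. We identify $\tau$ and $\zeta$ as Lagrange multipliers, bound the fitness from above, bound it from below, and then compare consecutive generations.

### Step 1: The temperatures are Lagrange multipliers

Define
$$
\mathcal L(\nu)=\bar r-K/\beta+\tau(H-K)+\zeta(\kappa-K).
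$$
For $\tau>0$, Lemma 2 gives
$$
\mathcal L(\nu')\le g+\kappa\zeta-\tau D'_q.\tag{6}
$$
For $u\in\Pi_\eta$ and $\tau\ge0$, apply Lemma 2 with reward $r+(\sigma-\tau)\log u$ and both temperatures equal to $\sigma$. The solution $(g^u,V)$ and its greedy chain satisfy
$$
r+(\sigma-\tau)\log u+V(y)-V(x)-g^u=\sigma(\log q+\ell),\tag{7}
$$
$$
\mathcal L(\nu')-(\sigma-\tau)D'_u\le g^u+\kappa\zeta-\sigma D'_q.\tag{8}
$$
By (4), identity (7) also holds for the solution of (3), with $u=q$ and $g^u=g$.

Equality holds in (6) and (8) at the respective greedy chains. Hence $g+\kappa\zeta$ and $g^u+\kappa\zeta$ are maxima of affine functions of $(\tau,\zeta)$. They have subgradients
$$
(H-K,\ \kappa-K)\qquad\text{and}\qquad(H-K,\ \kappa-K-D_u),
$$
evaluated at those chains. These subgradients are continuous, so they are gradients, one-sided on the boundary.

*A fixed policy.* Testing (8) with $\nu'=(u,P)$ gives $g^u+\kappa\zeta\ge c\tau+\kappa\zeta$. The value at $(0,0)$ is at most $1$. A minimizer over $\tau,\zeta\ge0$ therefore exists and is bounded by $C$. Let $\nu_u$ be its greedy chain. The first-order conditions say that $\nu_u$ satisfies both constraints of Theorem 4, with complementary slackness. By (8), no feasible chain has a larger value. Thus
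$$
G^u=\min_{\tau,\zeta\ge0}(g^u+\kappa\zeta)\in[0,1].
$$

*The optimal policy.* Minimize $g+\kappa\zeta$ over $\tau\ge\tau_0$ and $\zeta\ge0$. Testing (6) with the uniform policy and $P$ gives the lower bound $\tau\log|\mathcal A|+\kappa\zeta$. The value at $(\tau_0,0)$ is at most $1+\log|\mathcal A|$, so a bounded minimizer exists. Its greedy chain satisfies
$$
K\le\min(H,\kappa),\qquad 0\le(g+\kappa\zeta)-(\bar r-K/\beta)=\tau_0(H-K)\le\tau_0\log|\mathcal A|.\tag{9}
$$
By (6), every chain with $K\le\min(H,\kappa)$ has $\bar r-K/\beta\le G^*$. Letting $\tau_0\to0$ in (9) proves the variational formula in Theorem 3(a). In case (b), the first-order conditions give
$$
H^*=K^*\le\kappa,\qquad G^*=\bar r^*-K^*/\beta.\tag{10}
$$

### Step 2: No population exceeds the Bellman value

For a chain $\nu$, let $S(\omega)=-\sum_t(\log q+\ell)$, summed along $\omega$. A given path is realized with probability $\prod_tP(x_{t+1}\mid x_t,a_t)$. Hence, for every function $f$ of paths,
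$$
\mathbb E\sum_{\omega\in\Omega}e^{-S(\omega)}f(\omega)=\mathbb E_\nu f.\tag{11}
$$

**Lemma 7.** Suppose that (7) holds with $\|V\|_\infty\le C$. Put $m=1/(\beta\sigma)$ and $s=1-\tau/\sigma$. Let $N_\omega$, $\omega\in\Omega$, be random nonnegative integers with $\mathbb E[N_\omega\mid\mathcal T]\le Nu[\omega]h(\omega)$ for a deterministic function $h$. For every deterministic $\phi$,
$$
\mathbb E\Big(\frac1N\sum_{\omega\in\Omega}N_\omega e^{\beta(R+\phi)(\omega)}\Big)^m\le Ce^{T(g^u+\kappa\zeta)/\sigma}\,\mathbb E_\nu\big[h^se^{\phi/\sigma}\big].
$$

*Proof.* We have $0<m\le s\le1$ and $s-m=\zeta/\sigma$. Use subadditivity of the $m$-th power, the inequality $N_\omega^m\le N_\omega^s$, and Jensen's inequality. The left side is then at most
$$
N^{s-m}\,\mathbb E\sum_{\omega\in\Omega}u[\omega]^sh(\omega)^se^{(R+\phi)(\omega)/\sigma}.
$$
Summing (7) along $\omega$ gives $u[\omega]^se^{R(\omega)/\sigma}\le Ce^{Tg^u/\sigma}e^{-S(\omega)}$. Now apply (11). ∎

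### Step 3: Entropy can be converted into luck

Let $W_t(x)=\sum_{\omega\in\Omega_t(x)}e^{-S(\omega)}$, which has mean one by (11). The next lemma shows that it is rarely much smaller. This holds even for horizons so long that paths merge many times.

**Lemma 8.** If $\nu$ is regular and $K\le H$, then $W_T(x_0)\ge e^{-CT\varepsilon^2}$ with probability at least $1-C\varepsilon^2$.

See Appendix for the proof.

**Lemma 9.** Let $u\ge c$ be stationary, and let $\nu$ be regular with $K\le H$ and $K+D_u\le\kappa$. Suppose that a policy $\pi$ satisfies $\pi[\omega]\ge e^{-z}u[\omega]$ for all paths, where $z\ge0$. Then
$$
\lambda_N(\pi)\ge T\big(\bar r-(K+D_u)/\beta\big)-C(T\varepsilon+z).
$$

*Proof.* Put $T'=T-\lceil C_2(T\varepsilon+z)\rceil$, with $C_2$ chosen below. Since $\log Z\ge0$, we may assume $\varepsilon\le1$ and $T'\ge T/2$. By Lemma 8, $W_{T'}(x_0)\ge e^{-C_0T\varepsilon^2}$ except with probability $C\varepsilon^2$.

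Call a path of length $T'$ *typical* if
$$
R\ge T'\bar r-C_1T\varepsilon,\qquad \sum_t\big(\log(q/u)+\ell\big)\le T'(K+D_u)+C_1T\varepsilon.
$$
By (2) and (11), atypical paths contribute at most $Ce^{-cC_1^2T\varepsilon^2}$ to $\mathbb EW_{T'}(x_0)$. Since $T\varepsilon^2\ge1/\varepsilon$, this is at most $\frac12\varepsilon e^{-C_0T\varepsilon^2}$ for large $C_1$. By Markov's inequality, with probability at least $1-C\varepsilon$ the realized typical paths have total weight at least $\frac12e^{-C_0T\varepsilon^2}$.

We have $u[\omega]=e^{-S(\omega)}\exp(-\sum_t(\log(q/u)+\ell))$. On the event above, each agent therefore begins with a typical path with conditional probability at least
$$
p=\tfrac12\exp\big(-z-(C_0+C_1)T\varepsilon-T'(K+D_u)\big).
$$
Since $K+D_u\le\kappa$, a large $C_2$ ensures $Np\ge e^{T\varepsilon}$. By Chebyshev's inequality, at least $Np/2$ agents begin with a typical path, except with probability $4e^{-T\varepsilon}\le4\varepsilon$. In that case
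$$
Z\ge\tfrac p2\exp\big(\beta(T'\bar r-C_1T\varepsilon)\big).
$$
Take logarithms and expectations, using $\log Z\ge0$ on the exceptional events. ∎

*Proof of Theorems 3 and 4.* Let $N_\omega$ count the agents that follow $\omega$ under a policy $\pi$. By Jensen's inequality for the selection weights,
$$
\beta\lambda_N(\pi)+\beta\,\mathbb E_{\mathrm P_{\mathrm B}^\pi}\phi\le\mathbb E\log\Big(\frac1N\sum_\omega N_\omega e^{\beta(R+\phi)}\Big).
$$
Jensen's inequality again and Lemma 7, with $h(\omega)=\pi[\omega]/u[\omega]$, give
$$
\lambda_N(\pi)+\mathbb E_{\mathrm P_{\mathrm B}^\pi}\phi\le T(g^u+\kappa\zeta)+C+\sigma\log\mathbb E_\nu[h^se^{\phi/\sigma}].\tag{12}
$$

For Theorem 3, use the solution of (3) with $u=q$, so that $\mathbb E_\nu h=1$. For $\phi=\tau\psi$, Hölder's inequality bounds the last term of (12) by $\tau\log\mathbb E_\nu e^\psi$. Optimizing over $\psi$ with the variational formula for KL divergence yields
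$$
\lambda_N(\pi)\le T(g+\kappa\zeta)+C-\tau\,\mathrm{KL}(\mathrm P_{\mathrm B}^\pi\,\|\,\mathrm P_\nu).
$$
For the chains in (9) and (10), Lemma 9 with $\pi=u=q$ gives $\lambda_N(q)\ge T(\bar r-K/\beta)-CT\varepsilon$. Parts (a) and (b) now follow from (9) and (10), respectively.

For Theorem 4, take $\pi=u$, $\nu=\nu_u$, and $\phi=\sigma\psi$ in (12). This gives
$$
\lambda_N(u)\le TG^u+C-\sigma\,\mathrm{KL}(\mathrm P_{\mathrm B}^u\,\|\,\mathrm P_{\nu_u}).
$$
Lemma 9 gives $\lambda_N(u)\ge TG^u-CT\varepsilon$, and both claims follow. ∎

### Step 4: Children do better than their parents

We work in the setting of Theorem 5 and write $\Delta(u)=G^*-G^u$. Apply (6) at $(\tau^*,\zeta^*)$ to the feasible chain $\nu_u$. With Pinsker's inequality and Lemma 1, this gives
$$
1\ge\Delta(u)\ge\tau^*D_{\pi^*}+D_u/\beta\ge c\sum_x\mu^*(x)\|u(\cdot\mid x)-\pi^*(\cdot\mid x)\|_1^2,\tag{13}
$$
where the divergences are those of $\nu_u$.

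We first show that the survivors of a suboptimal policy are much more likely under some other policy.

**Lemma 10.** Let $u\in\Pi_\eta$, and let $s$ be the exponent in Lemma 7 for $\nu_u$. There is $v\in\Pi_\eta$ such that
$$
\mathbb E_{\nu_u}\Big[\min\big\{1,u[\omega]/v[\omega]\big\}^{\alpha s}\Big]\le Ce^{-c\Delta(u)^2T}.
$$

*Proof.* Let $q,\mu,\tau,\sigma$ belong to $\nu_u$, and assume $\Delta=\Delta(u)>0$. By (10), $\mathcal L(\nu^*)\ge G^*$. Thus (8) with $\nu'=\nu^*$ gives
$$
\Delta\le(\sigma-\tau)(D_u^*-D_q^*)=(\sigma-\tau)\,\mu^*(\log(q/u)).
$$
Put $\chi(x)=\sum_a\pi^*(a\mid x)q(a\mid x)/u(a\mid x)-1$. The inequality $\log z\le z-1$ and Lemma 1 give $\sum_x\mu(x)\chi(x)_+\ge c_1\Delta$ for a constant $c_1\le1$.

Let $v_0$ equal $\pi^*$ at states where $\chi>0$, and $u$ elsewhere. Then $f=v_0/u-1$ satisfies $\mu(f)\ge c_1\Delta$ and $|f|\le1/\eta$. Set $\theta=c_1\eta^2\Delta/2$ and $v=(1-\theta)u+\theta v_0\in\Pi_\eta$. Since $|\theta f|\le1/2$,
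$$
|\log(v/u)|\le2\theta/\eta,\qquad \mu(\log(v/u))\ge\theta c_1\Delta-\theta^2/\eta^2=\theta c_1\Delta/2.
$$
By (2), $\log(v[\omega]/u[\omega])\ge\theta c_1\Delta T/4$ except with probability $Ce^{-c\Delta^2T}$. The claim follows because $s\ge m\ge c$. ∎

*Proof of Theorem 5.* We may assume $\varepsilon'\le1$. Partition $\Pi_\eta$ into cells according to the integers $\lfloor T\log\pi(a\mid x)\rfloor$. The number $I$ of cells satisfies $\log(eI)\le CT\varepsilon'$. Within a cell, path probabilities agree within a factor $e$.

Choose a representative $u_j$ of cell $j$, put $\Delta_j=\Delta(u_j)$, and take $v_j$ from Lemma 10. Let $d_n$ be the expected value of $\Delta_j$ for the cell containing $\pi_n$. After the episodes of generation $n$, let $p_j$ be the conditional probability that a child falls in cell $j$. Then $d_{n+1}=\mathbb E\sum_jp_j\Delta_j$.

*Fitness of the children.* Conditionally on generation $n$ and its episodes, the children are $N$ independent agents following one mixture policy $\bar\pi$. For each $j$, we have $\bar\pi[\omega]\ge p_ju_j[\omega]/e$. Apply Lemma 9 to $\nu_{u_j}$ with $z=\log(e/p_j)$, and average with weights $p_j$. The entropy of $(p_j)$ is at most $\log I$, so
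$$
\frac{\mathbb E\log Z_{n+1}}{\beta T}\ge G^*-d_{n+1}-C\varepsilon'.\tag{14}
$$

*Fitness of the parents.* We group the parents by the cell of their children. The function $\pi\mapsto\log\pi[\omega]$ is concave. Hence the update (1) satisfies
$$
\pi'[\omega]\ge\pi[\omega]^{1-\alpha}\hat\pi[\omega]^\alpha\ge\pi[\omega].
$$
Since $\hat\pi$ maximizes the likelihood of $\omega$, it follows that
$$
\pi[\omega]\le\pi'[\omega]\min\big\{1,\pi'[\omega]/v[\omega]\big\}^\alpha\qquad\text{for every }v\in\Pi_\eta.
$$
Condition on the policies of generation $n$. Let $N_{\omega,j}$ count the agents that follow $\omega$ and whose updated policy lies in cell $j$. The last inequality gives
$$
\mathbb E[N_{\omega,j}\mid\mathcal T]\le e^2Nu_j[\omega]\min\big\{1,u_j[\omega]/v_j[\omega]\big\}^\alpha.
$$
Also, $p_jZ_n=N^{-1}\sum_\omega N_{\omega,j}e^{\beta R(\omega)}$. For a small constant $c$, Lemmas 7 and 10 therefore show that
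$$
Y_j=\log(p_jZ_n)-\beta T(G^*-\Delta_j-c\Delta_j^2)
$$
satisfies $\mathbb Ee^{m_jY_j}\le C$, where the exponents $m_j$ are bounded below by a positive constant. A union bound gives $\mathbb E\max_jY_j\le C\log(eI)$. Moreover,
$$
\log Z_n\le\sum_jp_j\log(p_jZ_n)+\log I.
$$
Taking expectations and applying Jensen's inequality to $\Delta_j^2$, we obtain
$$
\frac{\mathbb E\log Z_n}{\beta T}\le G^*-d_{n+1}-cd_{n+1}^2+C\varepsilon'.\tag{15}
$$

*The recursion.* Combine (15) with (14) for the preceding generation. For $n\ge1$,
$$
d_{n+1}+cd_{n+1}^2\le d_n+C\varepsilon'.
$$
Then $b_n=(d_n-\sqrt{C\varepsilon'/c})_+\in[0,1]$ satisfies $b_{n+1}+cb_{n+1}^2\le b_n$. While $b_{n+1}>0$, this implies $1/b_{n+1}\ge1/b_n+c/(1+c)$. Hence $d_n\le C(1/n+\sqrt{\varepsilon'})$.

The fitness bound follows from (14) and (15). The policy bound follows from (13), since $\pi_n$ is within $C/T$ of its representative at each state. ∎

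## 5 A Solvable Example

Let $\mathcal X=\{0,1\}\times\{1,\dots,d\}$ and $\mathcal A=\{0,1\}$. The next state is uniform whatever the action, and $r((i,j),a)=(i+a)/2$. Action $0$ is therefore strictly dominated. Here $t_{\rm mix}=1$ and $\delta=1/(2d)$.

Equation (3) is solved by $V(i,j)=i/2$, up to a constant, and
$$
g=\tau\log\big(1+e^{1/(2\tau)}\big)+\sigma\log\frac{1+e^{1/(2\sigma)}}2.
$$
Let $p(z)=1/(1+e^{1/(2z)})$, and let $h_2$ be the binary entropy. The greedy policy plays action $0$ with probability $p(\tau)$, and
$$
H=h_2(p(\tau)),\qquad K=\log2-h_2(p(\sigma)).
$$
By monotonicity, the equation $h_2(p(\tau))+h_2(p(\tau+1/\beta))=\log2$ has a unique root $\tau_\beta>0$. The first-order conditions for (5) hold at the $\tau^*$ given by
$$
h_2(p(\tau^*))=\min\{\kappa,\ h_2(p(\tau_\beta))\}.
$$
This temperature does not depend on $d$, so the constants in Theorem 5 remain bounded as $d\to\infty$. Thus ARL learns to play a dominated action with positive probability. For $\kappa\ge\log2$, this probability tends to about $0.11$ as $\beta\to\infty$. The action is useful to the population only because it gives access to a second draw of the next state.

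## 6 Conclusion

We showed that population search in a shared stochastic environment solves a maximum-entropy, risk-sensitive control problem, and that ancestral learning finds its solution. The entropy supplies the luck that selection favors. In particular, sharing random numbers does not remove survivorship bias.

The results concern undiscounted returns, and their errors decay only logarithmically in $\delta$. They also concern populations that are exponential in the horizon, which is the scale at which the trust region permits a fixed amount of luck per step. Smaller populations, the update without a floor, and non-mixing MDPs are not covered.

## Appendix

### Proof of Lemma 1

The state kernel of a regular chain lies between $c\bar P$ and $C\bar P$. Each row of its $t_{\rm mix}$-th power therefore lies between $c\bar P^{t_{\rm mix}}(\cdot\mid x_0)$ and $C\bar P^{t_{\rm mix}}(\cdot\mid x_0)$. Doeblin's condition gives a unique stationary law, which obeys the same bounds, and uniform geometric mixing. The same argument gives uniqueness for every chain, with chain-dependent constants.

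Set
$$
U(x)=\sum_{t\ge0}\big(\mathbb E_\nu[f(x_t,a_t,x_{t+1})\mid x_0=x]-\mu(f)\big).
$$
Then $\|U\|_\infty\le C\|f\|_\infty$, and the Markov property shows that $M_t$ is a martingale. The Azuma–Hoeffding inequality gives (2). ∎

### Proof of Lemma 2

We use contraction in the seminorm $\operatorname{sp}V=\max V-\min V$, as in Di Masi and Stettner (1999). Let $\mathcal BV$ be the right side of the first line of (3), and let $\mathcal B_0V=\sigma\log\bar Pe^{V/\sigma}$. Comparing the sums over actions with their largest terms gives
$$
|\mathcal BV-\mathcal B_0V|\le b_0:=\|r\|_\infty+(\tau+\sigma)\log|\mathcal A|.
$$
Both operators are monotone and commute with adding constants. Write $k=t_{\rm mix}$. The function $\mathcal B_0^kV=\sigma\log\bar P^ke^{V/\sigma}$ has span at most $\sigma\log2$. Thus, for every $V$,
$$
\operatorname{sp}\mathcal B^kV\le b:=\sigma\log2+2kb_0.\tag{16}
$$
Also, $\operatorname{sp}\mathcal BV\le\operatorname{sp}V+2\|r\|_\infty$.

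The Jacobian of $\mathcal B$ at $V$ is the state kernel of the greedy chain for $V$. It is at least $c\bar P$ when $\operatorname{sp}V\le C$. On the convex set $\{\operatorname{sp}V\le b\}$, every row of the Jacobian of $\mathcal B^k$ therefore dominates $c\bar P^k(\cdot\mid x_0)$. Hence $\mathcal B^k$ is a uniform contraction of this set modulo constants.

Its unique fixed point $V$ depends continuously on the parameters. Since $\mathcal BV$ is also a fixed point, $\mathcal BV=V+g$ for a constant $g$. By (16), every solution of (3) lies in this set. This proves uniqueness and regularity.

Finally, $\tau\log q=Q-V(x)-g$ and $\sigma\ell=r+V(y)-Q$, whose sum is (4). Integrate (4) against $\mu'$. The last claim follows from $\mu'(\log q)=-H'-D'_q$ and $\mu'(\ell)\le K'$. ∎

### Proof of Lemma 8

We first prove a block estimate. There are constants $w_0,C_3$ such that, for integers $w\ge w_0$ and $w^3\le L\le2w^3$,
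$$
\delta\le e^{-C_3w}\quad\Longrightarrow\quad \mathrm P\big(W_L(x)<e^{-Cw}\big)\le e^{-w}\ \text{ for every }x.\tag{17}
$$
Let $k=\lceil C_4w\rceil$ and $L'=L-k$. We will choose $C_4$ first, then $C_3$, and then $w_0$.

*A corridor.* Let $S_t$ be the sum defining $S$ over the first $t$ steps. By Lemma 1, $S_t-t(H-K)$ differs by at most $C$ from a $\mathrm P_\nu$-martingale $M_t$ with increments bounded by a constant $B$. Let $E$ be the set of paths with $|M_t|<w$ for all $t\le L'$.

The function $F(z)=(1-z^2)_+^2$ is continuously differentiable, satisfies $F''\ge-4$ almost everywhere, and is convex on each half-line $|z|\ge1/\sqrt3$. Let $w\ge10B$. Use Jensen's inequality when $|M_t|/w\ge0.68$. Otherwise use Taylor's formula and $F(M_t/w)\ge1/4$. In both cases,
$$
\mathbb E_\nu[F(M_{t+1}/w)\mid x_0,a_0,\dots,x_t]\ge(1-8B^2/w^2)F(M_t/w).
$$
Since $F$ vanishes outside $(-1,1)$, we may iterate this for the process killed on leaving the corridor. Thus $\mathrm P_\nu(E)\ge e^{-32B^2w}$ from every initial state. By (11),
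$$
X_y:=\sum_{\omega\in\Omega_{L'}(y)\cap E}e^{-S(\omega)}\qquad\text{satisfies}\qquad e^{-32B^2w}\le\mathbb EX_y\le1.
$$

*Second moments.* Condition on a given path $\omega\in E$ from $y$ being realized. This fixes the variables $\mathcal T_t(x_t,a_t)$ along $\omega$ and leaves the law of all others unchanged. Consider a second path $\omega'$ from $y'$. Call its step $t$ *shared* if $(x'_t,a'_t)=(x_t,a_t)$, and *free* otherwise.

Multiply $e^{-S(\omega')}$ by the conditional probability that $\omega'$ is realized. Each free step then contributes $q\tilde P$, a transition probability of $\nu$. Because $H\ge K$ and $\omega\in E$, each maximal interval of shared steps contributes at most $e^{2w+C}$. Unless such an interval starts at time $0$, it is preceded by a free stretch ending at a prescribed state. That stretch has total weight at most $\max\tilde P\le C\delta$.

There are at most $L^2$ choices for each interval. Put $\Gamma=L^2e^{2w+C}$, and take $C_3$ large enough that $C\delta\Gamma\le1/2$. Paths without shared steps contribute at most $\mathbb EX_{y'}$. If $y'\ne y$, no shared interval starts at time $0$. Summing over the number of intervals, and then over $\omega$, gives
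$$
\operatorname{Cov}(X_y,X_{y'})\le\sum_{j\ge1}(C\delta\Gamma)^j\le2C\delta\Gamma\qquad(y\ne y'),
$$
$$
\mathbb EX_y^2\le(1+\Gamma)\sum_{j\ge0}(C\delta\Gamma)^j\le4\Gamma.
$$

*Amplification.* Run all $2^k$ sequences of two fixed actions from $x$. If the states at one level are distinct, their successors are independent. A union bound over levels shows that the $2^k$ endpoints are distinct, except with probability $4^k\delta$.

Given distinct endpoints, form the variables $X_y$ from the maps at times $k,\dots,L-1$. Their average has mean at least $e^{-32B^2w}$ and variance at most $4\Gamma2^{-k}+2C\delta\Gamma$. Choose $C_4$, $C_3$, and $w_0$ large. By Chebyshev's inequality, with probability at least $1-e^{-w}$ the endpoints are distinct and this average is at least $\frac12e^{-32B^2w}$. Each initial segment has weight at least $e^{-Ck}$. This proves (17).

*Concatenation.* Take $w=\lfloor\min\{T^{1/3},\log(1/\delta)/C_3\}\rfloor$. If $w<w_0$, then $\varepsilon\ge c$ and there is nothing to prove. Otherwise $1/w\le C\varepsilon$.

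Split the horizon at times $0=t_0<\dots<t_J=T$ into $J=\lfloor T/w^3\rfloor$ blocks with lengths in $[w^3,2w^3]$. The ratio $W_{t_{j+1}}(x_0)/W_{t_j}(x_0)$ is an average of block sums over starting states, with weights determined by earlier maps. Let $\rho_j$ be the total weight of the states whose block sum falls below the threshold in (17). By independence, $\mathbb E\rho_j\le e^{-w}$.

Every block sum is at least $e^{-Cw^3}$. Concavity of the logarithm therefore gives
$$
\log W_T(x_0)\ge-CwJ-Cw^3\sum_j\rho_j.
$$
By Markov's inequality, $\sum_j\rho_j\le J/w^2$ except with probability $w^2e^{-w}\le C\varepsilon^2$. On this event, $\log W_T(x_0)\ge-CT/w^2\ge-CT\varepsilon^2$. ∎

### Proof of Proposition 6

Suppose that (5) is not attained. By convexity, every minimizer over $\tau\ge\tau_0$ has $\tau=\tau_0$. By (9), its greedy chain satisfies $K\le H$.

Let $\tau_0\to0$. The values of $\sigma$ remain bounded, and so do the normalized functions $V$, by (16). Along a subsequence, $(\sigma,g,V)$ converges to a solution of $g+V(x)=\max_aQ(x,a)$.

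If this solution has no ties, then $H\to0$, and hence $K\to0$. Since $P>0$ and $\tilde P\propto Pe^{V/\sigma}$, the limiting $V$ must be constant. Then $g=\max_ar(x,a)$ for every $x$, contrary to the assumption. ∎
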